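\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\numberwithin{equation}{section}

\title[Controllability after sampling]{Controllability after sampling: a nonautonomous Kalman--Ho--Narendra theorem and the onset of nonuniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much controllability a linear nonautonomous system keeps when its input is sampled and held with an arbitrary period $h$. We assume that the gramians on windows of a fixed length are positive, and that sampling at some one period reduces them by at most a constant factor. Every uniformly completely controllable system with bounded, uniformly continuous coefficients has this property. We prove that complete controllability then survives for all $h$ outside finitely many arithmetic progressions. Suppose also that those gramians have exponential bounds and the plant has nonuniform bounded growth. Then, outside a set of periods of Hausdorff dimension zero, the sampled system is nonuniformly completely controllable with a sublinear waiting time, and can be nonuniformly stabilized at any exponential rate. An unbounded, nondecreasing, $1$--Lipschitz waiting time $\psi$ suffices for every such system and almost every $h$ if and only if $\int^{\infty}\psi^{-2}\,dt<\infty$. Uniform complete controllability can be lost for every $h\geq 1$.
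\end{abstract}

\maketitle

\section{Introduction}
A digital controller changes its input only at the ticks of a clock, and this restriction can destroy controllability. We study its effect on the nonautonomous linear control system
\begin{equation}\label{sys}
\dot{x}(t)=A(t)x(t)+B(t)u(t),\qquad t\geq 0,
\end{equation}
with state $x(t)\in\R^{n}$, input $u(t)\in\R^{p}$ and measurable, locally bounded coefficients. We write $\Phi(t,s)$ for the transition matrix of the \textit{plant} $\dot x=A(t)x$. The \textit{sampled system with period} $h>0$ is \eqref{sys} restricted to inputs which are constant on each interval $[kh,(k+1)h)$.

For constant coefficients, Kalman, Ho and Narendra \cite{KHN} proved that controllability can be lost only when $h$ lies in one of finitely many arithmetic progressions, which are read off from the eigenvalues of $A$. The loss can be avoided by nonequidistant sampling \cite{Hami,Kreis}, and fast sampling is well understood even for nonlinear systems \cite{BT}.

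For variable coefficients and large periods there are no eigenvalues to work with. The closest result known to us is due to G. Weiss \cite{Weiss}, who showed that controllability is preserved for almost every period when the coefficients are analytic. Moreover, there are now several properties to preserve. Kalman \cite{Kalman} distinguished \textit{complete controllability} (CC) from \textit{uniform complete controllability} (UCC). Huerta, Monz\'on and Robledo \cite{HMR} added \textit{nonuniform complete controllability} (NUCC), developed further in \cite{Huerta,HM}. It allows the time $\sigma_{0}(t)$ needed for a transfer to depend on the initial time $t$, and we call $\sigma_0(t)$ the \textit{waiting time}. Our question is the following:

\begin{quote}
\textit{Which of these properties survive sampling, and how long must a sampled controller wait?}
\end{quote}

\subsection{Novelty of this work}
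Our standing hypothesis, \textbf{(S)} below, says that sampling at some one period costs at most a constant factor in the gramian. It holds for all UCC systems with bounded, uniformly continuous coefficients, and for many systems which are not UCC. It involves no analyticity or recurrence, and it cannot be omitted.

Theorem \ref{T1} shows that, under \textbf{(S)}, the periods which destroy CC lie in finitely many arithmetic progressions, as in the autonomous case. Proposition \ref{real} determines exactly which sets of periods occur. For almost periodic UCC systems, UCC itself survives outside the progressions (Corollary \ref{ap}).

In general UCC does not survive, and what remains is NUCC. Theorem \ref{T2} assumes \textbf{(S)}, nonuniform bounded growth and exponential gramian bounds on windows of a fixed length. It shows that the sampled system is NUCC with waiting time $\psi$ outside a set of periods of zero $\alpha$--dimensional Hausdorff measure, whenever $\psi$ is mildly regular and $\int^{\infty}\psi^{-1-\alpha}dt<\infty$. Theorem \ref{T3} shows that this test is sharp. For instance, $\sqrt{t}\,\ln t$ is long enough for almost every $h$, while for a certain smooth planar UCC system $\sqrt{t\ln t}$ is too short for \textit{every} $h\geq1$. Thus the variable waiting time of \cite{HMR} is forced on us as soon as Kalman's uniform class is sampled.

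Under the hypotheses of Theorem \ref{T2}, Theorem \ref{T4} gives a sample--and--hold feedback with any prescribed decay rate.

The proofs replace eigenvalues by Tverberg's theorem on convex hulls. It forces an integer relation among the sampling frequencies of any sufficiently large family of bad periods.

\subsection{Notations and basic settings}
We use $|\cdot|$ for the euclidean norm and $\|\cdot\|$ for the induced matrix norm. Symmetric matrices are ordered as quadratic forms. We put $\N=\{1,2,\dots\}$, and $\mathcal{H}^{\alpha}$ is the $\alpha$--dimensional Hausdorff measure on $\R$.

A function $\psi\colon[0,\infty)\to[1,\infty)$ is \textit{admissible} if it is nondecreasing, unbounded and $1$--Lipschitz. A formula such as $\psi(t)=t/\ln t$ is meant for large $t$, with $\psi$ constant before. Results of \cite{HMR} are quoted from its arXiv version.

\subsection{Structure of the article}
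Section 2 contains the definitions, the hypotheses and the results that we borrow. Section 3 treats controllability and gives the examples. Section 4 treats stabilization, and Section 5 lists what is left open.

\section{Controllability and sampling: basic notions and preliminaries}

\subsection{Gramians}
The controllability gramian of \eqref{sys} is
$$
W(t_{0},t_{1})=\int_{t_{0}}^{t_{1}}\Phi(t_{0},s)B(s)B^{T}(s)\Phi^{T}(t_{0},s)\,ds,
$$
and $K(t_{0},t_{1})=\Phi(t_{1},t_{0})W(t_{0},t_{1})\Phi^{T}(t_{1},t_{0})$. The system is CC if for every $t_{0}$ some $W(t_{0},t_{1})$ is positive definite. It is UCC if, for some $\sigma>0$, the matrices $W(t,t+\sigma)$ and $K(t,t+\sigma)$ lie between two fixed positive multiples of $I$ for all $t\geq0$.

It is convenient to allow grids $\tau+h\Z$ with an \textit{offset} $\tau$. A \textit{cell} is an interval $[g,g+h]$ with $g$ in the grid. The \textit{sampled gramian} is
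$$
W_{h,\tau}(t_{0},t_{1})=\frac1h\sum_{J}\Gamma_{J}\Gamma_{J}^{T},\qquad \Gamma_{J}=\int_{J}\Phi(t_{0},s)B(s)\,ds,
$$
where $J$ runs over the cells contained in $[t_{0},t_{1}]$. The offset is zero unless we mention it. We write $W_{h}=W_{h,0}$, and obtain $K_{h}$ from $W_{h}$ as $K$ from $W$. The Cauchy--Schwarz inequality gives $W_{h,\tau}\leq W$. Also,
\begin{equation}\label{mono}
W_{h,\tau}(t_{0},t_{1})\geq\Phi(t_{0},s_{0})W_{h,\tau}(s_{0},s_{1})\Phi^{T}(t_{0},s_{0})\quad\text{if }[s_{0},s_{1}]\subset[t_{0},t_{1}].
\end{equation}

If $W_{h}(t_{0},t_{1})>0$, the input
\begin{equation}\label{input}
u^{*}=-h^{-1}\Gamma_{J}^{T}W_{h}^{-1}(t_{0},t_{1})x_{0}\ \text{ on each cell }J\subset[t_{0},t_{1}],\qquad u^{*}=0\ \text{ elsewhere},
\end{equation}
steers $x_{0}$ at time $t_0$ to the origin at time $t_1$, and $\int|u^{*}|^{2}=x_{0}^{T}W_{h}^{-1}(t_{0},t_{1})x_{0}$. We call the sampled system CC or UCC when its gramians have the corresponding property. In particular, CC means that the associated discrete time system can be steered to the origin from every state and every sampling instant.

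\subsection{Nonuniform complete controllability}
In \cite{HMR}, NUCC means that for $\sigma\geq\sigma_{0}(t)$ both gramians on $[t,t+\sigma]$ lie between bounds of the form $e^{-2\mu t}\alpha_{0}(\sigma)I$ and $e^{2\mu t}\alpha_{1}(\sigma)I$, with positive functions $\alpha_0,\alpha_1$. We use a stronger, quantitative form.

\begin{definition}\label{D1}
The sampled system is \textbf{NUCC with waiting time $\psi$} and nonuniformity $\mu\geq0$ if there is $C\geq1$ such that, for all $t\geq0$ and $\sigma\geq\psi(t)+C$, both $W_{h}(t,t+\sigma)$ and $K_{h}(t,t+\sigma)$ lie between $e^{-2\mu t-C\sigma}I$ and $e^{2\mu t+C\sigma}I$.
\end{definition}

\begin{remark}
Some quantitative restriction is needed, because with $\sigma_{0},\alpha_{0},\alpha_{1}$ left arbitrary every CC system has such bounds. Indeed, choose an increasing sequence $T_{m}>m$ with $W(m,T_{m})>0$, and put $\sigma_{0}(t)=T_{\lceil t\rceil}$. For fixed $\sigma$, the set $\{t:\sigma_{0}(t)\leq\sigma\}$ is compact, and both gramians are continuous and positive on it.
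\end{remark}

\subsection{The hypotheses}
Fix $\ell>0$. We consider the following conditions, each required for all $t,s\geq0$.
\begin{itemize}
\item[\textbf{(S)}] There are $h_{0},\kappa>0$ such that $0<W(t,t+\ell)\leq\kappa W_{h_{0}}(t,t+\ell)$.
\item[\textbf{(H1)}] There are $K_{0},a>0$ and $\eta\geq0$ such that $\|\Phi(t,s)\|\leq K_{0}e^{\eta s}e^{a|t-s|}$.
\item[\textbf{(H2)}] There are $c_{0},c_{1}>0$ and $\mu_{0},\mu_{1}\geq0$ such that
$$c_{0}e^{-2\mu_{0}t}I\leq W(t,t+\ell)\leq c_{1}e^{2\mu_{1}t}I.$$
\end{itemize}

Condition \textbf{(H1)} is nonuniform bounded growth, and \textbf{(H2)} is the gramian inequality of \cite{HMR} on windows of a fixed length. The case $\eta=\mu_{0}=\mu_{1}=0$ is exactly UCC; see \cite{Kalman} and \cite[Lemma 1]{HMR}. For a UCC system, \textbf{(S)} holds for some $\ell$ precisely when the sampled system is UCC for at least one period.

\begin{lemma}\label{LS}
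Let $(A,B_{0})$ be UCC, with $A,B_{0}$ bounded and $B_{0}$ uniformly continuous. Let $B(t)=e^{\beta(t)}B_{0}(t)$, where $\beta$ is a Lipschitz function, possibly zero. Then \eqref{sys} satisfies \textbf{(S)}, \textbf{(H1)} and \textbf{(H2)} for some $\ell$.
\end{lemma}
\begin{proof}
Boundedness of $A$ gives \textbf{(H1)}. Let $\ell$ be the window in the UCC property of $(A,B_{0})$. For $t\geq0$ and $|\xi|=1$, the functions
$$
y(r)=e^{-\beta(t)}B^{T}(t+r)\Phi^{T}(t,t+r)\xi,\qquad 0\leq r\leq\ell,
$$
are uniformly bounded and equicontinuous, and their $L^{2}$ norms are bounded away from zero. Since $\xi^{T}W(t,t+\ell)\xi=e^{2\beta(t)}\int|y|^{2}$, we get \textbf{(H2)}.

Likewise $\xi^{T}W_{h_{0}}(t,t+\ell)\xi=e^{2\beta(t)}\int|\bar y|^{2}$, where $\bar y$ is the mean of $y$ on each complete cell and is zero on the two end pieces. As $h_{0}\to0$, we have $\bar y\to y$ in $L^{2}$, uniformly in $t$ and $\xi$. So \textbf{(S)} holds with $\kappa=2$ for small $h_{0}$.
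\end{proof}

Condition \textbf{(S)} is also invariant under time--dependent linear changes of the state variable, bounded or not, since both gramians undergo the same congruence.

\subsection{Three tools}
The first two are quoted from the literature.

\begin{proposition}[Tverberg \cite{Tv}]\label{tv}
Any family of $(L-1)(D+1)+1$ points of $\R^{D}$ can be divided into $L$ classes whose convex hulls have a common point.
\end{proposition}

\begin{proposition}[Mass transference principle \cite{BV}]\label{mtp}
Let $0<\alpha<1$ and $r_{i}\to0$. Suppose that almost every real number lies in infinitely many intervals $(h_{i}-r_{i}^{\alpha},h_{i}+r_{i}^{\alpha})$. Then $\limsup_{i}\,(h_{i}-r_{i},h_{i}+r_{i})$ has infinite $\mathcal{H}^{\alpha}$ measure in every open interval.
\end{proposition}

The third is a localized form of Kronecker's theorem. We include a proof by the Fej\'er kernel method of Bohr and Jessen \cite{BJ}; see \cite{GM} for sharper versions. Given $\rho>0$ and $N\in\N$, put $M(h)=\lceil Nh^{2}/(4\rho^{2})\rceil$ and
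$$
\Delta(h_{1},\dots,h_{r})=\min\Big\{\Big|\sum_{j=1}^{r}\frac{m_{j}}{h_{j}}\Big| : m\in\Z^{r}\setminus\{0\},\ |m_{j}|\leq M(h_{j})\Big\}.
$$
For the empty family we set $\Delta=+\infty$.

\begin{lemma}\label{kron}
Let $h_{1},\dots,h_{N}>0$, and let $\mathcal{I}$ be a compact interval with
$$|\mathcal{I}|\,\Delta(h_{1},\dots,h_{N})\geq2\prod_{j}M(h_{j}).$$
For any $\tau_{1},\dots,\tau_{N}\in\R$ there is $s\in\mathcal{I}$ with $\operatorname{dist}(s,\tau_{j}+h_{j}\Z)<\rho$ for all $j$.
\end{lemma}
\begin{proof}
For a trigonometric polynomial $f$, let $\|f\|_{*}$ be the sum of the moduli of its coefficients. The Fej\'er kernel $\Lambda_{M}(\theta)=\sin^{2}(\pi M\theta)/(M\sin^{2}\pi\theta)$ has mean $1$ and $\|\Lambda_{M}\|_{*}=M$. The function $\Lambda_{M}(\theta)\sin^{2}\pi\theta=(1-\cos2\pi M\theta)/(2M)$ has mean $1/(2M)$ and norm $1/M$. Both have degree at most $M$.

Put $M_{j}=M(h_{j})$, $P=\prod M_{j}$ and $w_{j}=h_{j}^{2}/(4\rho^{2})\leq M_{j}/N$. The polynomial
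$$
\Theta(\theta_{1},\dots,\theta_{N})=\Big(1-\sum_{j}w_{j}\sin^{2}\pi\theta_{j}\Big)\prod_{j}\Lambda_{M_{j}}(\theta_{j})
$$
has degree at most $M_{j}$ in $\theta_{j}$, mean at least $1/2$, and $\|\Theta\|_{*}\leq2P$. Substitute $\theta_{j}=(s-\tau_{j})/h_{j}$. Every nonconstant monomial becomes an exponential with frequency of modulus at least $\Delta$, so
$$
\int_{\mathcal{I}}\Theta\,ds\geq\frac{|\mathcal{I}|}{2}-\frac{2P}{\pi\Delta}>0.
$$
At a point where $\Theta>0$ we have $w_{j}\sin^{2}\pi\theta_{j}<1$ for all $j$. The claim follows from $|\sin\pi\theta|\geq2\operatorname{dist}(\theta,\Z)$.
\end{proof}

\section{Sampled controllability in a nonuniform framework}

\subsection{Resonant periods: definition and consequences}
In this subsection we assume only \textbf{(S)}. We fix the constants
$$
d=n+p,\quad L=\Big\lfloor\frac{16\kappa\ell^{2}}{h_{0}^{2}}\Big\rfloor+1,\quad \rho=\frac{\ell}{2L},\quad N=(L-1)\Big(\frac{d(d+1)}{2}+1\Big)+1,
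$$
and use these values of $\rho$ and $N$ in $M(\cdot)$ and $\Delta$.

For $z=(\xi,c)\in\R^{n}\times\R^{p}$ put
$$
Y_{z}(r)=c+\int_{0}^{r}B^{T}(s)\Phi^{T}(0,s)\xi\,ds,\qquad E_{s}(z)=\int_{s}^{s+\ell}|Y_{z}'(r)|^{2}\,dr.
$$
With $\xi_{t}=\Phi^{T}(0,t)\xi$, the definitions give
\begin{equation}\label{dual}
\begin{aligned}
\xi_{s}^{T}W(s,s+\ell)\xi_{s}&=E_{s}(z),\\
\xi_{t}^{T}W_{h,\tau}(t,t')\xi_{t}&=\frac1h\sum_{[g,g+h]\subset[t,t']}|Y_{z}(g+h)-Y_{z}(g)|^{2}.
\end{aligned}
\end{equation}
So a sampled gramian is singular when some $Y_{z}$ with $\xi\neq0$ vanishes at the grid points of the window. The next lemma associates with any $N$ such functions a pattern of zeros which they never display.

\begin{lemma}\label{pattern}
Let $z_{1},\dots,z_{N}\in\R^{d}$ have nonzero $\xi$--components. There are $b_{1},\dots,b_{N}\in[\rho,\ell-\rho]$ such that no $s\geq0$ admits points $r_{1},\dots,r_{N}$ with
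\begin{equation}\label{forb}
|r_{j}-s-b_{j}|\leq\rho\quad\text{and}\quad|Y_{z_{j}}(r_{j})|^{2}\leq2\rho E_{s}(z_{j})\qquad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}
Apply Proposition \ref{tv} to the symmetric matrices $z_{j}z_{j}^{T}$. We get a partition $P_{1},\dots,P_{L}$ of $\{1,\dots,N\}$ and weights $\omega_{j}\geq0$, with sum $1$ on each class, such that $\sum_{j\in P_{l}}\omega_{j}z_{j}z_{j}^{T}$ does not depend on $l$. Hence, for every quadratic form $Q$ on $\R^d$, the average $\sum_{j\in P_{l}}\omega_{j}Q(z_{j})$ does not depend on $l$. Set $b_{j}=(2l-1)\rho$ for $j\in P_{l}$.

Suppose that \eqref{forb} holds for some $s$. Let $f(r)$ be the common average of the form $z\mapsto|Y_{z}(r)|^{2}$, and let $\bar E$ be that of $E_{s}$. By \textbf{(S)} and \eqref{dual}, $\bar E>0$.

Let $r\in[s+2(l-1)\rho,s+2l\rho]$. For $j\in P_{l}$ the point $r_j$ lies in the same interval, so
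$$
|Y_{z_{j}}(r)|\leq|Y_{z_{j}}(r_{j})|+\sqrt{2\rho E_{s}(z_{j})}\leq2\sqrt{2\rho E_{s}(z_{j})}.
$$
Squaring and averaging over $P_{l}$ gives $f(r)\leq8\rho\bar E$. Since $l$ is arbitrary, this bound holds on all of $[s,s+\ell]$.

On the other hand, \textbf{(S)} and \eqref{dual} give, for every $z$,
$$
E_{s}(z)\leq\frac{2\kappa}{h_{0}}\sum_{[g,g+h_{0}]\subset[s,s+\ell]}\big(|Y_{z}(g)|^{2}+|Y_{z}(g+h_{0})|^{2}\big),
$$
where $g\in h_0\Z$. The sum has at most $\ell/h_{0}$ terms. Averaging over any one class, we reach the contradiction
$$
\bar E\leq\frac{2\kappa\ell}{h_{0}^{2}}\,16\rho\bar E=\frac{16\kappa\ell^{2}}{Lh_{0}^{2}}\bar E<\bar E.
$$
\end{proof}

\begin{definition}\label{D2}
Let $\sigma\geq2\ell$. The period $h$ is \textbf{resonant on} $[t,t+\sigma]$ if there are an offset $\tau$ and a vector $\zeta\neq0$ such that
$$
\zeta^{T}W_{h,\tau}(t,t+\sigma)\zeta\leq\frac{2\rho}{\sigma}\min_{t\leq s\leq t+\sigma-\ell}\zeta^{T}\Phi(t,s)W(s,s+\ell)\Phi^{T}(t,s)\zeta .
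$$
\end{definition}

In particular, $h$ is resonant if $W_{h,\tau}(t,t+\sigma)$ is singular for some $\tau$.

\begin{lemma}\label{key}
If $h_{1},\dots,h_{N}$ are resonant on $[t,t+\sigma]$, then
$$\Delta(h_{1},\dots,h_{N})<\frac4\sigma\prod_{j}M(h_{j}).$$
\end{lemma}
\begin{proof}
Let $\tau_{j},\zeta_{j}$ be given by Definition \ref{D2}, and put $\mathcal{I}=[t,t+\sigma-\ell]$. Take $z_{j}$ with $\xi$--component $\Phi^{T}(t,0)\zeta_{j}$. Choose its other component so that $Y_{z_{j}}$ vanishes at the first point of $\tau_{j}+h_{j}\Z$ in $[t,t+\sigma]$, if there is one. This interval contains at most $\sigma/h_{j}$ cells. Hence \eqref{dual} and the Cauchy--Schwarz inequality give
$$
|Y_{z_{j}}(g)|^{2}\leq\sigma\,\zeta_{j}^{T}W_{h_{j},\tau_{j}}(t,t+\sigma)\zeta_{j}\leq2\rho E_{s}(z_{j})
$$
for all $g\in(\tau_{j}+h_{j}\Z)\cap[t,t+\sigma]$ and all $s\in\mathcal{I}$.

Let $b_{j}$ be given by Lemma \ref{pattern}, and suppose that the asserted inequality fails. Since $|\mathcal{I}|\geq\sigma/2$, Lemma \ref{kron} applies with offsets $\tau_{j}-b_{j}$. It gives $s\in\mathcal{I}$ and $r_{j}\in\tau_{j}+h_{j}\Z$ with $|r_{j}-s-b_{j}|<\rho$. These points lie in $[s,s+\ell]\subset[t,t+\sigma]$, so they satisfy \eqref{forb}. This is impossible.
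\end{proof}

\begin{lemma}\label{cover}
For every $H>0$ there is $C_{H}$, independent of $t\geq0$ and $\sigma\geq2\ell$, such that the periods $h\leq H$ which are resonant on $[t,t+\sigma]$ can be covered by at most $C_{H}$ intervals of length $C_{H}/\sigma$.
\end{lemma}
\begin{proof}
Let $R$ be this set of periods, $M=M(H)$ and $\delta=4M^{N}/\sigma$. Among the families $h_{1},\dots,h_{r}\in R$ with $0\leq r\leq N$ and $\Delta(h_{1},\dots,h_{r})\geq\delta$, take a longest one. By Lemma \ref{key}, $r<N$.

Every $h\in R$ therefore satisfies $\Delta(h_{1},\dots,h_{r},h)<\delta$, and the coefficient of $1/h$ in a minimizing combination is not zero. So $|m/h-\nu|<\delta$ for some integer $1\leq m\leq M$ and some $\nu=\sum m_{j}/h_{j}$ with $|m_{j}|\leq M$. There are at most $M(2M+1)^{N}$ pairs $(m,\nu)$. Two periods of $R$ with the same pair differ by at most $2H^{2}\delta$.
\end{proof}

\subsection{Complete controllability}

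\begin{theorem}\label{T1}
Assume \textbf{(S)}. There are finitely many numbers $\gamma_{1},\dots,\gamma_{q}>0$ such that the sampled system is CC, for every offset, whenever
$$
h\notin\gamma_{1}\N\cup\dots\cup\gamma_{q}\N .
$$
\end{theorem}
\begin{proof}
Let $\mathcal{P}^{*}$ be the set of periods for which CC fails for some offset $\tau$. For such a period, \eqref{mono} shows that $W_{h,\tau}(t,t+\sigma)$ is singular for all large $t$ and all $\sigma$. Thus any $N$ elements of $\mathcal{P}^{*}$ are resonant together on arbitrarily long intervals. By Lemma \ref{key}, they have $\Delta=0$.

Take a longest family $h_{1},\dots,h_{r}\in\mathcal{P}^{*}$ with $r\leq N$ and $\Delta(h_{1},\dots,h_{r})>0$. Then $r<N$, and every $h\in\mathcal{P}^{*}$ has $\Delta(h_{1},\dots,h_{r},h)=0$. Hence
$$
\frac mh=\sum_{j=1}^{r}\frac{m_{j}}{h_{j}}\qquad\text{for some }m\in\N\text{ and integers }|m_{j}|\leq M(h_{j}).
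$$
The right--hand side ranges over a finite set which does not depend on $h$. Let the $\gamma_{i}$ be the reciprocals of its positive elements.
\end{proof}

\begin{corollary}\label{ap}
If \eqref{sys} is UCC and $A,B$ are Bohr almost periodic, then the sampled system is UCC for all $h$ outside a finite union of progressions $\gamma_{i}\N$.
\end{corollary}
\begin{proof}
Lemma \ref{LS} gives \textbf{(S)}. Fix $h$ outside the progressions of Theorem \ref{T1}. For each $\tau$ there is $T_{\tau}$ with $W_{h,\tau}(1,T_{\tau})>0$. Shifting the finitely many cells involved, we see that $W_{h,\tau'}(0,T_{\tau}+1)$ has a positive lower bound for $\tau'$ near $\tau$. By compactness of $\R/h\Z$, there are $T,c>0$ with $W_{h,\tau}(0,T)\geq2cI$ for all $\tau$.

These matrices depend continuously on the coefficients in the supremum norm on $[0,T]$, uniformly in $\tau$. Moreover, $W_{h}(s,s+T)$ is the matrix $W_{h,-s}(0,T)$ of the pair $(A,B)(s+\cdot)$. Hence $W_{h}(s,s+T)\geq cI$ for a relatively dense set of almost periods $s\geq0$. Since $A$ and $B$ are bounded, \eqref{mono} and $W_h\leq W$ give UCC.
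\end{proof}

\subsection{Nonuniform complete controllability}

\begin{theorem}\label{T2}
Assume \textbf{(S)}, \textbf{(H1)} and \textbf{(H2)}, and let $\psi$ be admissible. There is a set $\mathcal{E}_{\psi}\subset(0,\infty)$ with the following properties.
\begin{itemize}
\item[i)] $\mathcal{H}^{\alpha}(\mathcal{E}_{\psi})=0$ for every $\alpha\in(0,1]$ such that $\int_{0}^{\infty}\psi(t)^{-1-\alpha}dt<\infty$.
\item[ii)] For $h\notin\mathcal{E}_{\psi}$, the sampled system is NUCC with waiting time $\psi$ and nonuniformity $\max\{\mu_{0},\mu_{1}\}+2\eta$. More precisely, there is $C\geq1$ such that, for $t\geq0$ and $\sigma\geq\psi(t)+C$,
\begin{equation}\label{gram}
e^{-2(\mu_{0}+\eta)t-C\sigma}I\leq W_{h}(t,t+\sigma)\leq W(t,t+\sigma)\leq e^{2(\mu_{1}+\eta)t+C\sigma}I.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Divide the half line into blocks $[t_{i},t_{i+1}]$, with $t_{0}=0$ and lengths $\sigma_{i}=\psi(t_{i})/3\to\infty$. Let $\mathcal{E}_{\psi}$ be the set of periods which are resonant on infinitely many blocks.

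On the $i$--th block we have $\psi\leq4\sigma_{i}$, so the integral of $\psi^{-1-\alpha}$ over it is at least $\sigma_{i}^{-\alpha}/16$. The hypothesis of i) thus gives $\sum\sigma_{i}^{-\alpha}<\infty$. By Lemma \ref{cover}, for every large $k$ the set $\mathcal{E}_{\psi}\cap(0,H]$ has a cover by intervals whose lengths, raised to the power $\alpha$, sum to at most $C_{H}^{1+\alpha}\sum_{i\geq k}\sigma_{i}^{-\alpha}$. This proves i).

Let $h\notin\mathcal{E}_{\psi}$. Choose $k$ so that, for $i\geq k$, we have $\sigma_i\geq2\ell$ and $h$ is not resonant on the $i$--th block. If $t_{i-1}<t\leq t_{i}$, then $t_{i}-t\leq\psi(t)/3$ and $\sigma_{i}\leq4\psi(t)/9$. Consequently, for $C\geq t_{k+1}$, every interval $[t,t+\sigma]$ with $\sigma\geq\psi(t)+C$ contains a block of index $i\geq k$.

Given $\xi\neq0$, use \eqref{mono} and the nonresonance on this block with $\zeta=\Phi^{T}(t,t_{i})\xi$. For some $s\in[t,t+\sigma]$ we get
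\begin{align*}
\xi^{T}W_{h}(t,t+\sigma)\xi&\geq\frac{2\rho}{\sigma}\,\xi^{T}\Phi(t,s)W(s,s+\ell)\Phi^{T}(t,s)\xi\\
&\geq\frac{2\rho c_{0}e^{-2\mu_{0}s}}{\sigma\|\Phi(s,t)\|^{2}}|\xi|^{2}
\geq\frac{2\rho c_{0}}{\sigma K_{0}^{2}}e^{-2(\mu_{0}+\eta)t-2(\mu_{0}+a)\sigma}|\xi|^{2}.
\end{align*}
Covering $[t,t+\sigma]$ by consecutive intervals of length $\ell$, we also get
$$
W(t,t+\sigma)\leq(1+\sigma/\ell)K_{0}^{2}c_{1}e^{2(\mu_{1}+\eta)(t+\sigma)+2a\sigma}I.
$$
Since $\sigma\geq1$, enlarging $C$ gives \eqref{gram}. The bounds for $K_{h}$ follow, because $\Phi(t+\sigma,t)$ and its inverse have norm at most $K_{0}e^{\eta t+(a+\eta)\sigma}$.
\end{proof}

\begin{remark}\label{cases}
The set $\mathcal{E}_{\psi}$ has Lebesgue measure zero for $\psi(t)=\sqrt t\,\ln t$. It has Hausdorff dimension at most $1/\theta-1$ for $\psi(t)=t^{\theta}$ with $1/2<\theta<1$, and dimension zero for $\psi(t)=t/\ln t$.
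\end{remark}

\subsection{An example showing that the integral test is sharp}
In this subsection and the next, $\varphi$ is a smooth function supported in $[-1/8,1/8]$ with $\varphi(0)=1$. Our systems will be UCC with $A=0$, and $B$ and all its derivatives will be bounded. By Lemma \ref{LS} they satisfy all three hypotheses, with $\eta=\mu_{0}=\mu_{1}=0$.

\begin{theorem}\label{T3}
Let $\psi$ be admissible and let $\alpha\in[0,1]$ satisfy $\int_{0}^{\infty}\psi^{-1-\alpha}dt=\infty$, which is automatic for $\alpha=0$. There are a system of the kind just described, with $n=2$ and $p=1$, and a residual subset $\mathcal{F}$ of $[1,\infty)$ such that:
\begin{itemize}
\item[i)] $\mathcal{F}=[1,\infty)$ if $\alpha=1$, and $\mathcal{H}^{\alpha}(\mathcal{F})=\infty$ if $0<\alpha<1$.
\item[ii)] For each $h\in\mathcal{F}$ there are $s_{k}<s_{k}'$ in $h\N$, with $s_k\to\infty$ and $(s_{k}'-s_{k})/\psi(s_{k})\to\infty$, such that for each $k$ one coordinate of the state has the same value at $s_{k}$ and $s_{k}'$ for every sampled input.
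\end{itemize}
In particular, for $h\in\mathcal{F}$ the matrices $W_{h}(s_{k},s_{k}')$ are singular, and the sampled system is neither UCC nor NUCC with waiting time $\psi$.
\end{theorem}
\begin{proof}
We divide $[0,\infty)$ into blocks $[t_{i},t_{i+1}]$, in stages $m=1,2,\dots$. A block of stage $m$ has length $\sigma_{i}=5m\psi(t_{i})$. To it we attach a radius $r_{i}=1/(5\sigma_{i})$ and a center $h_{i}\in[1,m+1]$.

The integral of $\psi^{-1-\alpha}$ over such a block is at most $5m\psi(t_{i})^{-\alpha}$. Hence $\sum r_{i}^{\alpha}$ would diverge if stage $m$ went on forever. We can therefore end it after finitely many blocks, with centers that are $1/m$--dense in $[1,m+1]$ and such that the intervals $(h_{i}-r_{i}^{\alpha},h_{i}+r_{i}^{\alpha})$ cover $[1,m+1]$. Put
$$
\mathcal{F}=[1,\infty)\cap\limsup_{i}\,(h_{i}-r_{i},h_{i}+r_{i}).
$$
This is a dense $G_{\delta}$ subset of $[1,\infty)$, and it is the whole half line if $\alpha=1$. If $0<\alpha<1$, apply Proposition \ref{mtp} to our intervals together with their reflections about $1$. It gives $\mathcal{H}^{\alpha}(\mathcal{F}\cap(2,3))=\infty$, which proves i).

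Let $T_{i}=h_{i}/\lfloor h_{i}\rfloor\in[1,2)$ and
$$
G_{1}(t)=\sum_{i,k}\varphi(t-kT_{i}),\qquad G_{2}(t)=\sum_{i,k}\varphi\big(t-(k+\tfrac12)T_{i}\big),
$$
where only the terms supported in $(t_{i},t_{i+1})$ are kept. Take $B=(G_{1}',G_{2}')^{T}$. The two components have disjoint supports, so $W$ is diagonal. Every interval of length $10$ contains an interval of length $5$ inside one block, and hence a complete bump of each $G_{j}$. Thus the system is UCC.

Let $h\geq1$ and $|h-h_{i}|<r_{i}$. Since $kh\equiv k(h-h_{i})$ modulo $T_{i}$, the points of $h\Z\cap[t_{i},t_{i+1}]$ lie in an arc of $\R/T_{i}\Z$ of length at most $\sigma_{i}r_{i}=1/5$. Within this block, the supports of $G_{1}$ and $G_{2}$ are at distance at least $1/4$ modulo $T_{i}$. So one function $G_{j}$ vanishes at all these points. On each cell in the block, the constant input $v$ gives
$$
x_{j}(g+h)-x_{j}(g)=\big(G_{j}(g+h)-G_{j}(g)\big)v=0.
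$$
For $h\in\mathcal{F}$ this happens in infinitely many blocks. The first and last grid points $s,s'$ of such a block satisfy $s'-s\geq5m\psi(t_{i})-2h$ and $\psi(s)\leq\psi(t_{i})+h$. As $m\to\infty$, we obtain ii).
\end{proof}

\subsection{Examples with prescribed pathological periods}
Call $h$ \textit{pathological} if the sampled system with period $h$ and offset zero is not CC. An input held with period $mh$ is also held with period $h$, so integer multiples of pathological periods are pathological. This and Theorem \ref{T1} are the only restrictions.

\begin{proposition}\label{real}
A set $\mathcal{P}\subset(0,\infty)$ is the set of pathological periods of some system satisfying \textbf{(S)} if and only if it lies in a finite union of progressions $\gamma_{i}\N$ and $m\mathcal{P}\subset\mathcal{P}$ for all $m\in\N$.
\end{proposition}
\begin{proof}
Only sufficiency remains. We construct a system of the kind described before Theorem \ref{T3}. Taking direct sums and rescaling time, we may assume $\mathcal{P}\subset\N$. Let $Z=\{km:m\in\mathcal{P},\ k\in\N,\ k\geq m\}$ and
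$$
G(t)=\Big(\cos2\pi t,\ \sin2\pi t,\ \sum_{l\in\N\setminus Z}l^{-1}\varphi(t-l)\Big).
$$
The scalar system $\dot x=G'(t)u$, with three inputs, is UCC. A period $h$ is pathological exactly when $G(kh)$ is eventually constant, that is, when $h\in\N$ and $kh\in Z$ for all large $k$. This holds for $h\in\mathcal{P}$.

Let $h\in\N\setminus\mathcal{P}$ and let $q>h$ be prime. Suppose that $qh=km$ with $m\in\mathcal{P}$ and $k\geq m$. Then $m$ does not divide $h$, so $q$ divides $m$, and $qh\geq q^{2}$. This is false. Hence $qh\notin Z$ for all such $q$, and $h$ is not pathological.
\end{proof}

\subsection{An example of a UCC system without (S)}
Let $\dot x=b(t)u$, where $b(t)=\sin(2\pi m!\,t)$ on $[m,m+1]$. This system is UCC, and $b$ is bounded and continuous. The primitive $G(t)=\int_{0}^{t}b$ vanishes at $kh$ whenever $h$ is rational and $k$ is large. So every rational period is pathological.

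Moreover $|G|\leq1/m!$ on $[m,m+1]$. For every $h$, therefore, $\sup_{\sigma}W_{h}(t,t+\sigma)$ decays faster than any exponential in $t$, and Definition \ref{D1} fails for every admissible $\psi$. Thus \textbf{(S)} cannot be dropped from Theorem \ref{T1} or from Theorem \ref{T2}.

\section{Feedback stabilization for sampled control systems}

\subsection{Nonuniform exponential stability of the closed loop}
We consider memoryless sample--and--hold feedbacks
\begin{equation}\label{fb}
u(t)=-F_{k}\,x(kh),\qquad kh\leq t<(k+1)h.
\end{equation}

\begin{theorem}\label{T4}
Assume \textbf{(S)}, \textbf{(H1)} and \textbf{(H2)}, and put $\varepsilon_{0}=\mu_{0}+\mu_{1}+3\eta$. Let $\psi$ be admissible and $h\notin\mathcal{E}_{\psi}$. For every $\lambda>0$ there are gains $F_{k}$ and a constant $C'$ such that the solutions of \eqref{sys}, \eqref{fb} satisfy
\begin{equation}\label{decay}
\max\{|x(t)|,|u(t)|\}\leq e^{\varepsilon_{0}t_{0}+C'\psi(t_{0})}e^{-\lambda(t-t_{0})}|x(t_{0})|
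\end{equation}
for every sampling instant $t_{0}$ and every real $t\geq t_{0}$.
\end{theorem}

The choice $\psi(t)=t/\ln t$, together with Remark \ref{cases}, gives the following.

\begin{corollary}\label{C2}
Assume \textbf{(S)}, \textbf{(H1)} and \textbf{(H2)}. For every $h$ outside a set of Hausdorff dimension zero and every $\lambda>0$, there is a feedback \eqref{fb} with this property: for each $\varepsilon>\varepsilon_{0}$ there is $\mathcal{M}$ such that
\begin{equation}\label{nues}
|x(t)|\leq\mathcal{M}e^{\varepsilon t_{0}}e^{-\lambda(t-t_{0})}|x(t_{0})|
\end{equation}
for every sampling instant $t_{0}$ and every $t\geq t_{0}$.
\end{corollary}

We make three comments before the proof.

\medskip
\noindent 1.- For continuous time feedback, \cite[Theorem 2]{HMR} gives an estimate like \eqref{nues} with $\varepsilon=2\mu_{0}+3\mu_{1}+5\eta$, for decay rates above a threshold. We assume more, namely \textbf{(S)} and a fixed window, and we start from sampling instants. In return the input is held, and any $\varepsilon>\mu_{0}+\mu_{1}+3\eta$ is allowed.

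\medskip
\noindent 2.- A UCC system can be uniformly stabilized at any rate by continuous time feedback \cite{Ikeda}. If it satisfies \textbf{(S)}, then $\varepsilon_{0}=0$, and for almost every period the overshoot in \eqref{decay} can be taken to be $\exp(O(\sqrt{t_{0}}\ln t_{0}))$.

\medskip
\noindent 3.- This is sharp, even among nonlinear controllers with memory. Take the system of Theorem \ref{T3} and $h\in\mathcal{F}$. Start at $s_{k}$ from the unit vector of the frozen coordinate. Then $|x(s_{k}')|\geq1$ for every sampled input, so \eqref{decay} would give $\lambda(s_{k}'-s_{k})\leq C'\psi(s_{k})$, which is false for large $k$. With $\psi(t)=\sqrt{t\ln t}$ and $\alpha=1$, this excludes the overshoot $\exp(O(\sqrt{t_{0}\ln t_{0}}))$ for every $h\geq1$. With $\psi(t)=1+t$ and $\alpha=0$, it shows that the exceptional set of Corollary \ref{C2} can be residual in $[1,\infty)$, and hence uncountable.

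\subsection{Proof of Theorem \ref{T4}}
We use the classical linear--quadratic method \cite{Ikeda,Kalman}, with a cost that also measures the state between samples. The constants $C_{1},C_{2}$ below do not depend on $t_{0}$ or $x_0$.

\medskip
\noindent\textit{Step 1: An open--loop estimate.}
Let $t_{0}=kh$ and $\sigma=\psi(t_{0})+C$, with $C$ as in \eqref{gram}. Apply the input \eqref{input} on $[t_{0},t_{0}+\sigma]$. Then
$$
\sqrt h\,\sup|u^{*}|\leq\|u^{*}\|_{L^{2}}\leq e^{(\mu_{0}+\eta)t_{0}+C\sigma/2}|x_{0}|.
$$
By variation of constants and the Cauchy--Schwarz inequality, the corresponding state satisfies, on this interval,
$$
|x^{*}(t)|\leq K_{0}e^{\eta t_{0}+a\sigma}\big(|x_{0}|+\|W(t_{0},t_{0}+\sigma)\|^{1/2}\|u^{*}\|_{L^{2}}\big).
$$
Using \eqref{gram} and $1\leq\sigma\leq(1+C)\psi(t_{0})$, we obtain
\begin{equation}\label{open}
\max\{|x^{*}(t)|,|u^{*}(t)|\}\leq e^{\varepsilon_{0}t_{0}+C_{1}\psi(t_{0})}|x_{0}|.
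\end{equation}
Both $x^*$ and $u^*$ vanish after $t_{0}+\sigma$.

\medskip
\noindent\textit{Step 2: Construction of the gains.}
For $(y,v)\in\R^{n}\times\R^{p}$, let $x(\cdot)$ be the solution with $x(jh)=y$ and constant input $v$. Put
$$
\|(y,v)\|_{j}=\max\Big\{|v|,\max_{jh\leq t\leq(j+1)h}|x(t)|\Big\}.
$$
This is a norm on $\R^{d}$. By John's theorem \cite{John}, there is a quadratic form $Q_{j}$ with $\|\cdot\|_{j}^{2}\leq Q_{j}\leq d\|\cdot\|_{j}^{2}$. To a sampled trajectory $(x_{j},u_{j})_{j\geq k}$, where $x_j=x(jh)$, assign the cost
$$
\sum_{j\geq k}e^{2\lambda(j-k)h}Q_{j}(x_{j},u_{j}).
$$
The trajectories of finite cost form a closed subspace of a weighted Hilbert space of sequences. Evaluation of $x_{k}$ is continuous on this subspace, and is onto $\R^{n}$ by Step 1. So each initial state $y$ has a unique trajectory of least cost $V_{k}(y)$, and this trajectory depends linearly on $y$. Define $F_{k}$ by writing its first input as $-F_{k}y$.

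Every tail of an optimal trajectory is optimal, since otherwise replacing it would lower the cost. Hence the optimal trajectories are exactly the solutions of \eqref{sys}, \eqref{fb}.

\medskip
\noindent\textit{Step 3: Conclusion.}
The trajectory of Step 1 has at most $1+\sigma/h$ nonzero terms. By \eqref{open},
$$
V_{k}(x_{0})\leq d(1+\sigma/h)e^{2\lambda\sigma}e^{2\varepsilon_{0}t_{0}+2C_{1}\psi(t_{0})}|x_{0}|^{2}\leq e^{2\varepsilon_{0}t_{0}+2C_{2}\psi(t_{0})}|x_{0}|^{2}.
$$
Along the closed loop solution, for $jh\leq t<(j+1)h$ and $j\geq k$,
$$
\max\{|x(t)|,|u(t)|\}\leq Q_{j}(x_{j},u_{j})^{1/2}\leq e^{\lambda h}e^{-\lambda(t-t_{0})}V_{k}(x_{0})^{1/2}.
$$
Since $\psi\geq1$, this is \eqref{decay} with $C'=C_{2}+\lambda h$. \qed

\section{Conclusions and comments}
Sampling separates the three notions of controllability. For a UCC system with bounded, uniformly continuous coefficients, CC is lost only within finitely many arithmetic progressions. NUCC with a sublinear waiting time is lost only on a set of Hausdorff dimension zero, which may be uncountable. UCC may be lost on a whole half line. The following points remain open.

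\medskip
\noindent a) The proof of Theorem \ref{T1} does not identify the numbers $\gamma_{i}$. In the autonomous case they come from differences of eigenvalues. We do not know a spectral description in general.

\medskip
\noindent b) We assumed a fixed window $\ell$ and a fixed constant $\kappa$. The last example of Section 3 shows that $\kappa$ cannot be allowed to grow arbitrarily with $t$, but we do not know the critical growth.

\medskip
\noindent c) The systems of Theorem \ref{T3} are smooth but not analytic. In view of \cite{Weiss}, one may ask whether a bounded waiting time suffices for almost every period when the coefficients of a UCC system are bounded and analytic in a strip.

\begin{thebibliography}{99}

\bibitem{BV} V. Beresnevich, S. Velani.
A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures.
Ann. of Math. 164:971--992, 2006.

\bibitem{BJ} H. Bohr, B. Jessen.
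One more proof of Kronecker's theorem.
J. London Math. Soc. 7:274--275, 1932.

\bibitem{BT} L. Bourdin, E. Tr\'elat.
Robustness under control sampling of reachability in fixed time for nonlinear control systems.
Math. Control Signals Systems 33:515--551, 2021.

\bibitem{GM} S.M. Gonek, H.L. Montgomery.
Kronecker's approximation theorem.
Indag. Math. 27:506--523, 2016.

\bibitem{Hami} A. Hamido\u{g}lu, E.N. Mahmudov.
On construction of sampling patterns for preserving observability/controllability of linear sampled-data systems.
Internat. J. Control 95:206--217, 2022.

\bibitem{Huerta} I. Huerta.
Nonuniform complete observability; preservation by output feedback and duality results.
arXiv:2410.04656, 2024.

\bibitem{HM} I. Huerta, P. Monz\'on.
Reciprocal relationship between detectability and observability in a non-uniform setting.
arXiv:2512.13589, 2025.

\bibitem{HMR} I. Huerta, P. Monz\'on, G. Robledo.
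Controllability and feedback stabilizability in a nonuniform framework.
C. R. Math. 362:1667--1692, 2024. arXiv:2402.08870.

\bibitem{Ikeda} M. Ikeda, H. Maeda, S. Kodama.
Stabilization of linear systems.
SIAM J. Control 10:716--729, 1972.

\bibitem{John} F. John.
Extremum problems with inequalities as subsidiary conditions. In
Studies and Essays Presented to R. Courant, Interscience, New York, pp. 187--204, 1948.

\bibitem{Kalman} R.E. Kalman.
Contributions to the theory of optimal control.
Bol. Soc. Mat. Mexicana 5:102--119, 1960.

\bibitem{KHN} R.E. Kalman, Y.C. Ho, K.S. Narendra.
Controllability of linear dynamical systems.
Contributions to Differential Equations 1:189--213, 1963.

\bibitem{Kreis} G. Kreisselmeier.
On sampling without loss of observability/controllability.
IEEE Trans. Automat. Control 44:1021--1025, 1999.

\bibitem{Tv} H. Tverberg.
A generalization of Radon's theorem.
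J. London Math. Soc. 41:123--128, 1966.

\bibitem{Weiss} G. Weiss.
Memoryless output nullification and canonical forms, for time varying systems.
arXiv:math/0503292, 2005.

\end{thebibliography}
\end{document}
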